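# Minimax L² error bounds for the diffusion coefficient under an adapted L^q drift.

Claude

*Autonomous unpublished manuscript*

## Definition of the model.

Fix $x\in\mathbb R$, $0\le m<M$ and positive $\beta,\Lambda,B,\nu$. With $k=\lceil\beta\rceil-1$, put
$$\Theta=\{\sigma\in C^k(\mathbb R):\ m\le\sigma\le M,\ |\sigma^{(k)}(y)-\sigma^{(k)}(z)|\le\Lambda|y-z|^{\beta-k}\}.$$
For $1\le q\le\infty$, the class $\mathcal P_q$ consists of all processes
$$X_t=X_0+A_t+\int_0^t\sigma(X_s)dW_s,\qquad t\in[0,1],\quad \sigma\in\Theta,$$
on any filtered probability space and with any initial law. The unknown drift $A$ is adapted, starts at $0$ and satisfies almost surely:

- if $q>1$, then $A_t=\int_0^tb_sds$ with $\|b\|_{L^q[0,1]}\le B$;
- if $q=1$, then $A$ is càdlàg with total variation at most $B$.

No Markov property is assumed. The data are $X_{n\Delta}$, $0\le n\le N=1/\Delta$. Let $\mu(J)=\int_0^1\mathbf 1_J(X_s)ds$ and $K_\Delta=[x-1/\log N,\,x+1/\log N]$. We estimate $\sigma^2(x)$ on the event
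$$\mathcal L=\{\mu(J)\ge\nu|J|\text{ for every interval }J\subset K_\Delta\}.$$
For large $N$, it contains the event that the local time is at least $\nu$ on a fixed neighbourhood of $x$.

On that smaller event, [Chorowski, 2014, Theorem 1] bounds the mean squared error of the estimator of [Florens-Zmirou, 1993] by $C\Delta^{2/3}$, assuming $A=0$, $m>0$ and $\sigma'$ bounded. We show that the minimax error over $\mathcal P_q$ has order $\Delta^{2\kappa}$, where
$$\kappa=\begin{cases}\beta/(2\beta+1),& q\ge2,\\ \beta q/(2\beta q+2),& q<2,\ \beta>1-1/q,\\ \beta/(\beta q+3-q),& q<2,\ \beta\le1-1/q.\end{cases}$$
We assume $m>0$ only when $\beta\le1-1/(q\wedge2)$. For Lipschitz $\sigma$, the bound $\Delta^{2/3}$ is thus attainable exactly when $q\ge2$, and the optimal order for $q<2$ is $\Delta^{q/(q+1)}$. For $q=1$ and $\beta\le1$ we also find the sharp constant for the error in probability.

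## Definition of the estimators.

Since $\mathcal P_q\subset\mathcal P_2$ for $q>2$, we take $q\le2$ in all constructions and proofs unless stated otherwise. Put $\delta=\sqrt\Delta$ and $h=\Delta^{\kappa/\beta}$, so that
$$Nh^{1+\beta q}(h\wedge\delta)^{2-q}=1.\tag{1}$$
There are two cases.

- In the *wide case* $\beta>1-1/q$, the ratio $h/\delta$ is a positive power of $N$, and $h^\beta=\delta h^{-1/q}$.
- In the *narrow case* $\beta\le1-1/q$, we have $q>1$, $h\le\delta$ and $h^\beta=\Delta^{1/q}h^{1-3/q}\ge\delta^{1-1/q}$.

In both cases $h^\beta\ge\delta$, so (1) gives $(Nh)^{-1}\le h^{2\beta}$. Write $\Delta_nX=X_{(n+1)\Delta}-X_{n\Delta}$ for $0\le n<N$.

*Wide case.* Cut $[x,x+h]$ into $2k+1$ equal intervals and keep the $k+1$ odd-numbered ones. For each kept interval $J$, select the first $\lfloor\nu N|J|/2\rfloor$ indices $n<N$ with $X_{n\Delta}\in J$. Using the selected indices, fit a polynomial of degree $k$ in $X_{n\Delta}$ by least squares to
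$$Y_n=\sqrt{\pi/2}\;|\Delta_nX|/\delta .$$
Project its value at $x$ onto $[0,M]$ and call the square $\hat\sigma^2$. If a quota is not filled, put $\hat\sigma^2=0$.

*Narrow case.* Let $w_R(y)=R^{-1}(1-|y-x|/R)_+$, and let $G''=2w_h$ with $G'(x)=0$. Put
$$\hat\sigma^2=M^2\wedge\frac{\sum_{n=0}^{N-1}\big\{G(X_{(n+1)\Delta})-G(X_{n\Delta})-G'(X_{n\Delta})\Delta_nX\big\}}{\Delta\sum_{n=1}^Nw_h(X_{n\Delta})},$$
with $\hat\sigma^2=0$ if the denominator vanishes.

**Notation.** Constants in $\lesssim$ and $\asymp$ depend only on $m,M,\beta,\Lambda,B,\nu,q$, and $N$ is large. We write $\underline s=\Delta\lfloor s/\Delta\rfloor$. Let $v_n$ be the variation of $A$ on $(n\Delta,(n+1)\Delta]$, and let $\omega_n$ be the supremum of $|\int_{n\Delta}^s\sigma(X_t)dW_t|$ over this interval. Then
$$\sum_nv_n\le B,\qquad \mathbb P(\omega_n\ge t\mid\mathcal F_{n\Delta})\le2e^{-t^2/(2M^2\Delta)}.\tag{2}$$

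## Local time and its discrete versions.

Suppose that $\sigma$ is bounded away from zero. Then $\mu$ has density $L=\ell/\sigma^2$, where, by the Meyer–Tanaka formula ([Protter, 2005, Section IV.7]),
$$\ell(y)=|X_1-y|-|X_0-y|-\Gamma(y)-H(y).$$
Here $\Gamma(y)=\int_0^1\operatorname{sgn}(X_s-y)\sigma(X_s)dW_s$, and
$$H(y)=\int_0^1\operatorname{sgn}(X_s-y)dA^c_s+\sum_{s\le1}\big(|X_s-y|-|X_{s-}-y|\big),$$
with $A^c$ the continuous part of $A$. The total variation of $A$ bounds $|H|$. Hence, for $f\ge0$,
$$\sup_y\mathbb E[\ell(y)^2]\lesssim1,\qquad \mathbb E\int_0^1f(X_s)ds\lesssim(\inf\sigma)^{-2}\int f.\tag{3}$$
Define
$$\hat\ell=|X_1-x|-|X_0-x|-\sum_n\operatorname{sgn}(X_{n\Delta}-x)\Delta_nX,\qquad \hat H(y)=\sum_n\operatorname{sgn}(X_{n\Delta}-y)\Delta_nA.$$
Note that $\hat\ell$ is a function of the data.

**Lemma 1.** *Uniformly over processes in $\mathcal P_1$ with $\sigma$ above a fixed positive constant,*
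$$\operatorname*{ess\,sup}_{y\in K_\Delta}|\ell(y)+H(y)-\hat\ell-\hat H(x)|\to0\quad\text{in probability}.$$

*Proof.* The expression is at most
$$2|y-x|+|\Gamma(y)-\Gamma(x)|+\Big|\int_0^1\big(\operatorname{sgn}(X_s-x)-\operatorname{sgn}(X_{\underline s}-x)\big)\sigma(X_s)dW_s\Big|.$$
The Burkholder–Davis–Gundy inequality and (3) give $\mathbb E|\Gamma(y)-\Gamma(z)|^4\lesssim|y-z|^2$. By Kolmogorov's criterion, the second term tends to zero uniformly on $K_\Delta$. The signs in the third term differ only if $|X_s-x|\le\Delta^{1/4}$ or $|X_s-X_{\underline s}|>\Delta^{1/4}$. By (3) and (2), the expected measure of such times tends to zero. □

**Lemma 2.** *In the wide case, fix $c>0$ and $\epsilon\in(0,1)$. Let $J\subset K_\Delta$ be an interval with $|J|\ge ch$. Then, uniformly over $\mathcal P_q$,*
$$\mathbb P\big(\mathcal L,\ \#\{n<N:X_{n\Delta}\in J\}<(1-\epsilon)\nu N|J|\big)=O(\Delta^2).$$

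*Proof.* On $\mathcal L$, the path spends time at least $\nu(1-\epsilon/2)|J|$ in the concentric interval of length $(1-\epsilon/2)|J|$. A step that starts outside $J$ and meets this interval has $v_n+\omega_n\ge\epsilon|J|/4$. By (2), all $\omega_n$ are below $\epsilon|J|/8$ with probability $1-O(\Delta^2)$. The steps with $v_n\ge\epsilon|J|/8$ have total duration at most $8B\Delta/(\epsilon|J|)=o(|J|)$. □

In the narrow case put $p=q/(q-1)\ge2$. For predictable $D$, Itô's isometry and the inequalities of Hölder and Jensen give
$$\Big\|\int_0^1D_sdX_s\Big\|_{L^2}\le(M+B)\Big(\mathbb E\int_0^1|D_s|^pds\Big)^{1/p}.\tag{4}$$
The drift may push the path towards $x$ just before each observation time. The next lemma controls this by treating all shifted grids together.

**Lemma 3.** *Consider the narrow case with $m>0$. For $\theta\in(0,\Delta]$ and $R\in[h,\delta]$, let $t_n=\theta+n\Delta$ and*
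$$S(\theta,R)=\Delta\sum_{n=0}^{N-1}w_R(X_{t_n}),\qquad I(\theta,R)=\int_0^{t_{N-1}}w_R(X_s)ds.$$
*Then $\|S-I\|_{L^2}\lesssim h^\beta$ and $\mathbb ES\lesssim1$, uniformly in $\theta$, $R$, $x$ and over $\mathcal P_q$.*

*Proof.* Let $P_t$ be the semigroup of $\frac12\sigma^2\partial_y^2$. As $\sigma^2$ is uniformly elliptic and Hölder continuous, its kernel satisfies
$$|\partial_y^jp_t(y,z)|\lesssim t^{-(1+j)/2}e^{-|y-z|^2/(Ct)},\qquad j=0,1,2,\quad 0<t\le1$$
([Ladyženskaja et al., 1968, Section IV.13]). Write $w=w_R$ and $d=|y-x|$. For $0<t\le1$,
$$|P_tw|\lesssim(t+R^2)^{-1/2},\qquad|\partial_yP_tw|\lesssim(t+R^2+d^2)^{-1}.\tag{5}$$
These follow directly from the kernel bounds, except for the gradient when $t<R^2$ and $d<2R$. There we use $\int\partial_yp_t(y,z)dz=0$ and the Lipschitz constant $R^{-2}$ of $w$. Since $\partial_tP_tw=P_{t/2}(\frac12\sigma^2\partial_y^2P_{t/2}w)$, we also have, for $t\ge\Delta$,
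$$|\partial_tP_tw|\lesssim t^{-3/2},\qquad|\partial_t\partial_yP_tw|\lesssim(t+d^2)^{-2}.\tag{6}$$

Itô's formula gives $w(X_t)=P_tw(X_0)+\int_0^t\partial_yP_{t-s}w(X_s)dX_s$, with a bounded integrand. Summing and integrating over $t$, we obtain
$$S-I=V(0,X_0)+\int_0^{t_{N-1}}\partial_yV(s,X_s)dX_s,$$
where
$$V(s,\cdot)=\Delta\sum_{t_n>s}P_{t_n-s}w-\int_0^{t_{N-1}-s}P_tw\,dt.$$
Let $\tau=\tau(s)\in(0,\Delta]$ be the time from $s$ to the next $t_n$. For a function $f$ of $t$, the error of this quadrature rule is at most
$$\Delta|f(\tau)|+\Delta|f(\tau+\Delta)|+\int_0^{2\Delta}|f|+\Delta\int_\Delta^1|f'|.$$
Thus (5) and (6) yield $|V(0,\cdot)|\lesssim\Delta/h+\delta\lesssim h^\beta$ and
$$|\partial_yV(s,y)|\lesssim\frac{\Delta}{\tau(s)+R^2+d^2}+\log\Big(1+\frac{2\Delta}{d^2}\Big).\tag{7}$$
By (3), the logarithm contributes $O(\delta^{1/p})=O(h^\beta)$ to the right side of (4).

For the other term, let $\Phi=1\vee\sup_{\theta,R}\mathbb ES(\theta,R)$, which is finite. We claim that, for all $r\ge h$,
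$$\mathbb E\int_0^{t_{N-1}}\mathbf 1\{\tau(s)\le r^2,\ |X_s-x|\le r/2\}\,ds\lesssim\Phi Nr^3.$$
For $r>\delta$ this follows from (3). For $r\le\delta$, write $s=\theta'+n\Delta$. The condition on $\tau$ confines $\theta'$ to a set of measure $r^2$. For each $\theta'$, at most $2rN\,S(\theta',r)$ indices $n$ satisfy the condition on $X_s$. This proves the claim.

Summing over $r=2^jR$, $j\ge0$, and using $2p>3$, we get
$$\mathbb E\int_0^{t_{N-1}}\big(\tau(s)+R^2+|X_s-x|^2\big)^{-p}ds\lesssim\Phi NR^{3-2p}\le\Phi Nh^{3-2p}.$$
Now $\Delta(Nh^{3-2p})^{1/p}=\Delta^{1/q}h^{1-3/q}=h^\beta$. So (4) and (7) give $\|S-I\|_{L^2}\lesssim\Phi^{1/p}h^\beta$. Since $\mathbb EI\lesssim1$, it follows that $\Phi\lesssim1+\Phi^{1/p}$, and hence $\Phi\lesssim1$. □

## Error of the estimators.

**Theorem 1.** *Let $\beta>0$ and $1\le q\le\infty$. If $\beta\le1-1/(q\wedge2)$, assume $m>0$. There are $c,C>0$ such that, for all large $N$,*
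$$\sup_{\mathcal P_q}\mathbb E\big[\mathbf 1_{\mathcal L}\,|\hat\sigma^2-\sigma^2(x)|^2\big]\le C\Delta^{2\kappa},\qquad \inf_T\sup_{\mathcal P_q}\mathbb E\big[\mathbf 1_{\mathcal L}\,|T-\sigma^2(x)|^2\big]\ge c\Delta^{2\kappa}.$$
*The infimum is over all estimators. The lower bound holds already for absolutely continuous drifts.*

*Proof.*

**1 (Upper bound in the wide case)** Let $\mathcal I$ be the set of selected indices. Then $\{n\in\mathcal I\}\in\mathcal F_{n\Delta}$ and $\#\mathcal I\lesssim Nh$. Put
$$\xi_n=\sqrt{\pi/2}\,|\Delta_nW|/\delta-1,\qquad R_n=\int_{n\Delta}^{(n+1)\Delta}\big(\sigma(X_s)-\sigma(X_{n\Delta})\big)dW_s.$$
The triangle inequality gives
$$|Y_n-\sigma(X_{n\Delta})(1+\xi_n)|\le\sqrt{\pi/2}\,(v_n+|R_n|)/\delta.\tag{8}$$
By Hölder's inequality, $\sum_{\mathcal I}v_n\le B(\Delta\#\mathcal I)^{1-1/q}$. Therefore
$$\frac1{Nh}\sum_{\mathcal I}\frac{v_n}\delta\lesssim\delta h^{-1/q}=h^\beta.\tag{9}$$

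For $\beta>1$, interpolation bounds $\sigma'$ uniformly on $\Theta$. So in all cases $|\sigma(y)-\sigma(z)|\lesssim(|y-z|\wedge1)^{\beta\wedge1}$. Itô's isometry, (2), (9) and the concavity of $v\mapsto v^{(2\beta)\wedge1}$ give
$$\frac1{Nh}\mathbb E\sum_{\mathcal I}\frac{R_n^2}\Delta\lesssim\delta^{2(\beta\wedge1)}+(\delta h^\beta)^{(2\beta)\wedge1}=o(h^{2\beta}).\tag{10}$$
The last step uses $\delta=o(h)$ and $\delta=o(h^\beta)$.

Let $U_n$ be the vector of powers $((X_{n\Delta}-x)/h)^j$, $0\le j\le k$. If the quotas are filled, $\mathcal I$ splits into groups with one point in each kept interval. These intervals are separated, so the Vandermonde matrix of each group has a uniformly bounded inverse. Hence the smallest eigenvalue of $\sum_{\mathcal I}U_nU_n^\top$ is $\gtrsim Nh$.

Least squares reproduces the Taylor polynomial of $\sigma$ at $x$. When the quotas are filled, (8) therefore gives
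$$|\hat\sigma^2-\sigma^2(x)|\lesssim h^\beta+\frac1{Nh}\Big|\sum_{\mathcal I}U_n\sigma(X_{n\Delta})\xi_n\Big|+\frac1{Nh}\sum_{\mathcal I}\frac{v_n+|R_n|}\delta.$$
The middle term is a normalized martingale with second moment $\lesssim(Nh)^{-1}\le h^{2\beta}$. The last term has second moment $\lesssim h^{2\beta}$ by (9), (10) and the Cauchy–Schwarz inequality. By Lemma 2, unfilled quotas contribute $O(\Delta^2)$ to the risk.

**2 (Upper bound in the narrow case)** Let $S=S(\Delta,h)$, which is the denominator of the estimator, and $I=I(\Delta,h)$. By Itô's formula, the numerator equals
$$\int_0^1(\sigma^2w_h)(X_s)ds+\int_0^1D_sdX_s,\qquad D_s=G'(X_s)-G'(X_{\underline s}).$$
The first integral is $(\sigma^2(x)+O(h^\beta))I$.

We have $|D|\le2$, and $D$ vanishes on step $n$ unless $|X_{n\Delta}-x|\le h+v_n+\omega_n$. The steps with $v_n>\delta$ have total duration at most $B\delta$. Hence, by (2),
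$$\mathbb E\int_0^1|D_s|^pds\lesssim\delta+\Delta\sum_{n=1}^{N}\mathbb E\big(1+|X_{n\Delta}-x|/\delta\big)^{-2}\lesssim\delta.$$
For the last inequality, cover $\mathbb R$ by intervals of length $\delta$ and apply Lemma 3 with $R=\delta$ at their centres. By (4), $\|\int DdX\|_{L^2}\lesssim\delta^{1/p}\le h^\beta$.

On $\mathcal L$ we have $I\ge\nu$. If $|S-I|\le\nu/2$, then $S\ge I/2$. Otherwise the error is at most $M^2\lesssim|S-I|$. In either case
$$\mathbf 1_{\mathcal L}|\hat\sigma^2-\sigma^2(x)|\lesssim h^\beta+|S-I|+\Big|\int_0^1D_sdX_s\Big|.$$
Lemma 3 completes the upper bound.

**3 (An alternative with Brownian observations)** Put $\sigma_0=(m+M)/2$, $a_0=\sigma_0^2$ and $X^0=X_0+\sigma_0W$, with $X_0\sim N(x,1)$. Fix $g_0\in C_c^\infty(-1,1)$ with $g_0(0)=1$ and $\int g_0=0$. Define
$$\eta=\epsilon h^\beta,\qquad g(y)=\eta\,g_0\Big(\frac{y-x}h\Big),\qquad a=\frac{a_0}{1+g},\qquad\sigma_1=\sqrt a.$$
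For small $\epsilon$, we have $\sigma_1\in\Theta$ and $|a(x)-a_0|\asymp\eta$.

*Claim. There is a process $dX=b_tdt+\sigma_1(X_t)dW_t$ with $\mathbb E\int_0^1|b_t|^qdt\lesssim\epsilon^q$ whose observations have exactly the law of those of $X^0$.*

For each starting point $z$ we prescribe densities $\rho_t$, $0<t\le\Delta$, leading from the point mass at $z$ to $N(z,a_0\Delta)$. Let $\lambda=h\wedge\delta$.

- For $t\le\lambda^2$, let $\rho_t$ be the density of $N(z,\varsigma(t))$, where $\varsigma(t)=a(z)t+(a_0-a(z))t^2/\lambda^2$.
- If $h<\delta$ and $h^2\le t\le\Delta$, let $\varphi_t$ be the density of $N(z,a_0t)$ and put
$$\rho_t=\frac{(1+\chi(t)g)\varphi_t}{\gamma(t)},\qquad\chi(t)=\min\Big\{1,\frac{t-h^2}{h^2},\frac{\Delta-t}{h^2}\Big\},\qquad\gamma(t)=1+\chi(t)\int g\varphi_t.$$

The two definitions agree at $t=h^2$. With $F_t$ the distribution function of $\rho_t$, define $b=b(t,y;z)$ by
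$$b\rho=\tfrac12\partial_y(a\rho)-\partial_tF.\tag{11}$$
Then $\partial_t\rho=\frac12\partial_y^2(a\rho)-\partial_y(b\rho)$. Step 4 will show that
$$\int_0^\Delta\!\!\iint|b|^q\rho_t\,dy\,dz\,dt\lesssim h\eta^q\lambda^{2-q}=\epsilon^q/N,\tag{12}$$
where the equality is (1).

We use the superposition principle [Trevisan, 2016, Theorem 2.5]. Suppose that a weakly continuous curve of probability measures on $\mathbb R^d$ solves a Fokker–Planck equation whose coefficients are integrable, in space and time, against that curve. Then it is the curve of marginals of a solution of the associated martingale problem.

Apply this to the pair $(z,y)$, where $z$ is constant in time and distributed as $X^0_{n\Delta}$. That law has density at most $1$, so (12) gives the required integrability. Condition on $z$ and concatenate the solutions for $n=0,\dots,N-1$. Each observed transition is $N(z,a_0\Delta)$, and summing (12) over the steps proves the Claim.

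**4 (Proof of (12))** Let $U=[x-h,x+h]$. For $t\le\lambda^2$, formula (11) reads
$$2b=a'(y)-\big(a(y)-\varsigma'(t)\big)\frac{y-z}{\varsigma(t)}.$$
This vanishes unless $y\in U$ or $z\in U$. Also $\varsigma(t)\asymp t$ and $|a(y)-\varsigma'(t)|\lesssim\eta|y-z|/h+\eta t/\lambda^2$. Therefore
$$|b|\lesssim\frac\eta\lambda\Big(1+\frac{|y-z|^2}t\Big)\big(\mathbf 1_U(y)+\mathbf 1_U(z)\big).$$
These times contribute $O(h\lambda^2(\eta/\lambda)^q)$, as required.

Now let $h<\delta$, so that $q>1$, and let $h^2\le t\le\Delta$. Since $a(1+\chi g)=a_0+(\chi-1)ag$, formula (11) becomes
$$\gamma b\rho=\tfrac12(\chi-1)\partial_y(ag\varphi)-\int_{-\infty}^yg\,\partial_t(\chi\varphi)+\gamma'F,\qquad\gamma'=\int g\,\partial_t(\chi\varphi).\tag{13}$$
Note that $\gamma\asymp1$ and $\rho\asymp\varphi$. Let $\mathsf n$ be the standard normal density, and put
$$\alpha(t)=h^{-2}\mathbf 1_{\{\chi(t)<1\}}+t^{-1},\qquad u=\frac{x-z}{\sqrt{a_0t}}.$$

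*Inside $U$.* Since $h\le\sqrt t$, the values of $\varphi_t$ on $U$ differ by a factor at most $Ce^{C|u|}$. Each term on the right of (13) is thus $\lesssim\eta h\alpha\,e^{C|u|}\varphi_t(y)$. It follows that
$$\int\!\!\int_U|b|^q\rho\,dy\,dz\lesssim h(\eta h\alpha)^q.$$

*Outside $U$.* Here $\gamma b\rho=\gamma'(F-\mathbf 1_{\{y>x\}})$. As $\int g=0$,
$$|\gamma'|\lesssim\eta h^2\sup_U|\partial_y\partial_t(\chi\varphi)|\lesssim\eta h^2\alpha\,t^{-1}e^{C|u|}\mathsf n(u).$$
Monotonicity of the Gaussian Mills ratio gives $|F-\mathbf 1_{\{y>x\}}|/\rho\lesssim\sqrt t/\mathsf n(u)$. Moreover,
$$\int|F-\mathbf 1_{\{y>x\}}|\,dy=\int|y-x|\rho\,dy\lesssim\sqrt t\,(1+|u|).$$
Use the first of these bounds for $q-1$ factors and the second for the remaining one. This gives
$$\int_{U^c}|b|^q\rho\,dy\lesssim(\eta h\alpha)^q(h/\sqrt t)^qe^{C|u|}\mathsf n(u).$$
The integral over $z$ is $\lesssim(\eta h\alpha)^q(h/\sqrt t)^q\sqrt t\le h(\eta h\alpha)^q$.

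Finally, $\{\chi<1\}$ has measure at most $2h^2$ and $q>1$, so $\int_{h^2}^\Delta\alpha^qdt\lesssim h^{2-2q}$. This proves (12).

**5 (Conclusion)** Let $\mathbb P_0$ be the law of $X^0$, and let $c_0=\mathbb P_0(L(x)>\nu+2)>0$. Fix $0<\epsilon'\le\min(B,a_0/4)$. In the process of the Claim, switch the drift off once its $L^q$ norm reaches $\epsilon'$. The resulting law $\mathbb P_1$ belongs to $\mathcal P_q$. The switch occurs with probability $\lesssim(\epsilon/\epsilon')^q$. For small $\epsilon$, the laws of the data under $\mathbb P_0$ and $\mathbb P_1$ are therefore within $c_0/4$ in total variation.

For $q>2$, make this construction with $q=2$, and then replace $\mathbb P_1$ by the law of the driftless diffusion with coefficient $\sigma_1$. By Girsanov's theorem and Pinsker's inequality, this changes the law by at most $\epsilon'/(2\inf\sigma_1)$. We choose $\epsilon'$ so that this is below $c_0/4$.

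The event $\mathcal G=\{\hat\ell>a_0(\nu+1)\}$ depends only on the data. Under both laws $|H|+|\hat H|\le a_0/2$ and $\sigma^2=a_0+o(1)$. Lemma 1 gives $\mathbb P_0(\mathcal G)\ge c_0-o(1)$ and $\mathbb P_i(\mathcal G\setminus\mathcal L)\to0$ for $i=0,1$.

For an estimator $T$, let $E=\{|T-a_0|\ge|a(x)-a_0|/2\}$. Then
$$\mathbb P_0(\mathcal L\cap E)+\mathbb P_1(\mathcal L\cap E^c)\ge\mathbb P_0(\mathcal G)-c_0/2-o(1)\ge c_0/2-o(1).$$
One of the two risks is consequently $\gtrsim\eta^2=\epsilon^2\Delta^{2\kappa}$. □

**Theorem 2.** *Let $q=1$, $\beta\le1$ and $m\ge0$. Put*
$$r_\Delta=\Lambda^{\frac1{\beta+1}}\Big(\frac{(\beta+1)B}{2\beta\nu}\sqrt{\frac{\pi\Delta}2}\Big)^{\frac\beta{\beta+1}}.$$
*Then $\inf_T\sup_{\mathcal P_1}\mathbb P(\mathcal L,\ |T-\sigma(x)|>c\,r_\Delta)$ tends to zero if $c>1$, and has a positive lower limit if $0<c<1$.*

*Proof.* Write $r=r_\Delta=\Lambda h_*^\beta$. Then $h_*\asymp h$ and
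$$\frac{2\beta}{\beta+1}\,\nu rh_*=\sqrt{\pi/2}\,B\delta.\tag{14}$$

**1 (Upper bound)** Cut $[x-h_*,x+h_*]$ into $j$ equal intervals $J$. Select the first $\lfloor(1-\epsilon)\nu N|J|\rfloor$ visits to each, and let $T$ be the mean of the selected $Y_n$. By Lemma 2 we may assume that the quotas are filled. The terms in (8) contribute as follows.

- For large fixed $j$, the mean of $|\sigma(X_{n\Delta})-\sigma(x)|$ is at most $r(\frac1{\beta+1}+\epsilon)$.
- By (2) and (14), the $v_n$ contribute at most $\frac{\beta r}{\beta+1}\cdot\frac{1+o(1)}{1-\epsilon}$.
- The $R_n$ and $\xi_n$ contribute $o(r)$ in $L^2$, by (10) and because $Nh^{1+2\beta}=1/h\to\infty$.

For small $\epsilon$, the sum is below $cr$ with probability tending to one, uniformly over $\mathcal P_1$.

**2 (Two processes with the same data)** Let $c<c'<1$ and $\psi(u)=c'\wedge(1-|u|^\beta)_+$. This function is Lipschitz, its $\beta$-Hölder constant is at most $1$, and $\vartheta=\frac{\beta+1}{2\beta}\int\psi<1$. Put $\psi_*(y)=\psi((y-x)/h_*)$ and $\sigma_\pm=\sigma_0\pm r\psi_*\in\Theta$.

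On step $n$, let $X^\pm$ solve $dX=\sigma_\pm(X)dW$ from $X^0_{n\Delta}$, with the same $W$ as $X^0$. At the end of the step, let it jump to $X^0_{(n+1)\Delta}$. The jump is
$$J_n=\mp r\int_{n\Delta}^{(n+1)\Delta}\psi_*(X^\pm_s)dW_s.$$
Replacing $|J_n|$ by $r\psi_*(X^0_{n\Delta})|\Delta_nW|$ costs $O(r\Delta/h)$ in conditional mean if $|X^0_{n\Delta}-x|\le2h_*$, and an exponentially small amount otherwise. The total expected cost is $O(r)$. Replacing $|\Delta_nW|$ by its mean costs another $O(r)$ in $L^2$.

Let $L^0$ be the continuous occupation density of $X^0$. Since $\delta\log N=o(h)$, we have $h_*^{-1}\Delta\sum_n\psi_*(X^0_{n\Delta})\to L^0(x)\int\psi$ in probability. So (14) gives
$$\sum_n|J_n|\to B\vartheta L^0(x)/\nu\quad\text{in probability}.$$
Cancel all jumps, starting with the first that would take this sum above $B$. The resulting processes belong to $\mathcal P_1$. The event $E=\{\nu<L^0(x)<\nu/\vartheta\}$ has positive probability. On $E$, up to probability $o(1)$, no jump is cancelled and both processes have the observations of $X^0$.

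**3 (The event $\mathcal L$)** Consider the processes without cancellation. For each $y$, $\hat H(y)$ is a Brownian integral with quadratic variation at most $r^2$. Hence, with probability tending to one:

- $|\hat H|\le r\log N$ on a grid of mesh $N^{-2}$ in $K_\Delta$ containing $x$;
- $|J_n|\le r\delta\log N$ for all $n$;
- $X^0$ oscillates by at most $\delta\log N$ on each step.

The $n$-th terms of $H(y)$ and $\hat H(y)$ then agree unless $|X^0_{n\Delta}-y|\le2\delta\log N$. There are at most $6N\delta\log N\cdot\sup L^0$ such indices, so $|H-\hat H|\lesssim r\log^2N\cdot\sup L^0$. As $H$ is $2N$-Lipschitz, $\sup_{K_\Delta}|H|\to0$ in probability.

Now apply Lemma 1 to $X^0$ and to the two processes with cancellation. On $E$, their occupation densities converge in probability to $L^0(x)>\nu$, uniformly on $K_\Delta$. Thus, with probability at least $\mathbb P(E)-o(1)$, both satisfy $\mathcal L$ and give the same data. Since $\sigma_+(x)-\sigma_-(x)>2cr$, the lower limit is at least $\mathbb P(E)/2$. □

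For $q\ge2$ and Lipschitz $\sigma$, the original estimator needs no modification.

**Corollary.** *Let $\beta=1$, $q\ge2$, $m\ge0$ and $h\asymp\Delta^{1/3}$. Let $\sigma^2_{FZ}$ be the mean of $(\Delta_nX)^2/\Delta$ over all $n$ with $|X_{n\Delta}-x|<h$, or zero if there are none. Then*
$$\sup_{\mathcal P_q}\mathbb E\big[\mathbf 1_{\mathcal L}\,|\sigma^2_{FZ}\wedge M^2-\sigma^2(x)|^2\big]\lesssim\Delta^{2/3}.$$

*Proof.* By Lemma 2 we may assume that the mean has at least $n_0=\lfloor\nu Nh\rfloor$ terms. Let $Q\ge0$ be such that $Q^2$ is the mean of $(\Delta_nW)^2/\Delta$ over the same indices. Minkowski's inequality gives
$$|\sigma_{FZ}-\sigma(x)Q|\le\Lambda hQ+\Big(\frac1{n_0\Delta}\sum_{n<N}(v_n+|R_n|)^2\Big)^{1/2}.$$
Here $\sum v_n^2\le B^2\Delta$ and $\mathbb E\sum R_n^2\lesssim\Delta\,\mathbb E\sum(\Delta+v_n^2)\lesssim\Delta$.

The selected variables $\Delta_nW/\delta$, continued by independent standard normal variables, form an i.i.d. sequence. Doob's inequality for the reverse martingale of the means of their squares bounds the second moment of $Q^2-1$, on our event, by $8/n_0$. Since $|Q-1|\le|Q^2-1|$, the risk is $\lesssim h^2+1/n_0$. □

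## Relation to earlier work.

The Corollary contains Theorem 1 of [Chorowski, 2014] and removes its ellipticity assumption. It also improves the corollary of that note, which bounds the $L^1$ error for bounded Lipschitz drifts of the form $b(X_t)$.

The exponent $\beta/(2\beta+1)$ is classical for sufficiently regular coefficients. See [Hoffmann, 1999] for integrated losses, [Jacod, 2000] for pointwise estimation, and [Chorowski, 2018] and [Ella-Mintsa, 2025] for later results. In these works the drift does not affect the high-frequency rate. To my knowledge, the threshold $q=2$, the two exponents below it and the constant of Theorem 2 are new. The closest phenomenon I know is in [Jacod and Reiß, 2014], where jumps of infinite variation slow down the estimation of integrated volatility.

Several tools are borrowed.

- Keeping a fixed number of visits per interval follows [Hoffmann, 1999].
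- Absolute increments are the power variations of [Barndorff-Nielsen and Shephard, 2003]. The stability of Lipschitz statistics under transport perturbations is familiar in robust statistics, see [Zhu et al., 2022].
- Discrete approximations of local time such as $\hat\ell$ are studied in [Jacod, 1998].
- The representation in Lemma 3 is the Itô–Tanaka trick of [Flandoli et al., 2010]. Semigroup bounds for such Riemann sums, for stationary Markov processes, are in [Altmeyer and Chorowski, 2018].
- The construction of a diffusion from prescribed marginals goes back to [Carlen, 1984].
- The extremal function in Theorem 2 comes from optimal recovery, as in [Donoho, 1994].

## References

[Altmeyer and Chorowski, 2018] Altmeyer, R. and Chorowski, J. (2018). Estimation error for occupation time functionals of stationary Markov processes. *Stochastic Process. Appl.*, 128.

[Barndorff-Nielsen and Shephard, 2003] Barndorff-Nielsen, O. E. and Shephard, N. (2003). Realized power variation and stochastic volatility models. *Bernoulli*, 9.

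[Carlen, 1984] Carlen, E. (1984). Conservative diffusions. *Comm. Math. Phys.*, 94.

[Chorowski, 2014] Chorowski, J. (2014). L² error bounds for the Florens-Zmirou estimator. *Lecture note.*

[Chorowski, 2018] Chorowski, J. (2018). Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies. *Bernoulli*, 24(4A).

[Donoho, 1994] Donoho, D. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, 22.

[Ella-Mintsa, 2025] Ella-Mintsa, E.-M. (2025). Minimax rates of convergence for the nonparametric estimation of the diffusion coefficient from time-homogeneous SDE paths. arXiv:2501.15933.

[Flandoli et al., 2010] Flandoli, F., Gubinelli, M. and Priola, E. (2010). Well-posedness of the transport equation by stochastic perturbation. *Invent. Math.*, 180.

[Florens-Zmirou, 1993] Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *J. Appl. Probab.*, 30.

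[Hoffmann, 1999] Hoffmann, M. (1999). $L_p$ estimation of the diffusion coefficient. *Bernoulli*, 5(3).

[Jacod, 1998] Jacod, J. (1998). Rates of convergence to the local time of a diffusion. *Ann. Inst. H. Poincaré Probab. Statist.*, 34.

[Jacod, 2000] Jacod, J. (2000). Non-parametric kernel estimation of the coefficient of a diffusion. *Scand. J. Statist.*, 27.

[Jacod and Reiß, 2014] Jacod, J. and Reiß, M. (2014). A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. *Ann. Statist.*, 42.

[Ladyženskaja et al., 1968] Ladyženskaja, O. A., Solonnikov, V. A. and Ural'ceva, N. N. (1968). *Linear and Quasi-linear Equations of Parabolic Type.* American Mathematical Society.

[Protter, 2005] Protter, P. (2005). *Stochastic Integration and Differential Equations.* Springer, 2nd edition.

[Trevisan, 2016] Trevisan, D. (2016). Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.*, 21.

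[Zhu et al., 2022] Zhu, B., Jiao, J. and Steinhardt, J. (2022). Generalized resilience and robust statistics. *Ann. Statist.*, 50.
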